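\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\Pbar}{\overline{\Phi}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sech}{sech}

\title{A Short Proof of Uniqueness of the RS Saddle Point\\ for the Ising Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakajima proved that the replica-symmetric equations of the Ising perceptron with margin $\kappa\ge0$ have exactly one solution when $0<\alpha<\alpha_c(\kappa)=2/(\pi\,\EE[(\kappa-Z)_+^2])$, where $Z$ is standard normal, and none when $\alpha\ge\alpha_c(\kappa)$. We give a short, self-contained proof. The main step is the monotonicity of a Gaussian integral of the inverse Mills ratio. We derive it from two applications of the Cauchy--Schwarz inequality and the reflection $u\mapsto-u$, with no polynomial optimization and no numerical estimates. We also recover the behavior of the solution and of its free energy as $\alpha\uparrow\alpha_c(\kappa)$.
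\end{abstract}

\section{Setup and main results}

Throughout, $Z$ is a standard normal variable with density $\phi$ and upper tail $\Pbar(u)=\mathbb P(Z>u)$. The inverse Mills ratio is
\[
E(u):=\frac{\phi(u)}{\Pbar(u)},\qquad u\in\mathbb R.
\]
Given a margin $\kappa\ge0$, and for $q\in[0,1)$, $r\ge0$ and $\alpha>0$, put
\[
U_q:=\frac{\kappa-\sqrt q\,Z}{\sqrt{1-q}},\qquad
P(r):=\EE\big[\tanh^2(\sqrt r\,Z)\big],\qquad
R_\kappa(q,\alpha):=\frac{\alpha}{1-q}\,\EE\big[E(U_q)^2\big].
\]
The replica-symmetric (RS) saddle point equations for $(q,r)\in[0,1)\times[0,\infty)$ are
\begin{equation}\label{eq:system}
q=P(r),\qquad r=R_\kappa(q,\alpha).
\end{equation}
With $x_+=\max\{x,0\}$, let
\[
C_\kappa:=\EE\big[(\kappa-Z)_+^2\big],\qquad \alpha_c(\kappa):=\frac{2}{\pi C_\kappa}.
\]
The three theorems below are due to Nakajima \cite[Theorems 1--3]{Nakajima}. The first is the main result, and our contribution is a simpler proof of it.

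\begin{theorem}\label{thm:main}
Let $\kappa\ge0$. The system \eqref{eq:system} has exactly one solution $(q_\alpha,r_\alpha)$ if $0<\alpha<\alpha_c(\kappa)$, and it has none if $\alpha\ge\alpha_c(\kappa)$.
\end{theorem}

\begin{theorem}\label{thm:limit}
For every $\kappa\ge0$, we have $r_\alpha\to\infty$ and $q_\alpha\to1$ as $\alpha\uparrow\alpha_c(\kappa)$.
\end{theorem}

\begin{theorem}\label{thm:energy}
For every $\kappa\ge0$, the RS free energy
\[
\mathrm{RS}_\star(\alpha,\kappa):=-\frac{r_\alpha(1-q_\alpha)}2
+\EE\big[\log(2\cosh(\sqrt{r_\alpha}\,Z))\big]
+\alpha\,\EE\big[\log\Pbar(U_{q_\alpha})\big]
\]
tends to $-\infty$ as $\alpha\uparrow\alpha_c(\kappa)$.
\end{theorem}

\section{Motivation and related research}

\subsection{The storage problem and the replica-symmetric formula}

Take $\lfloor\alpha N\rfloor$ independent standard Gaussian vectors $g^m\in\mathbb R^N$. The storage problem for the Ising perceptron asks how many $\sigma\in\{-1,1\}^N$ satisfy $g^m\cdot\sigma\ge\kappa\sqrt N$ for every $m$. The replica method predicts that this number grows at the exponential rate $\mathrm{RS}_\star(\alpha,\kappa)$ as long as that rate is positive \cite{GD,KM}. For small $\alpha$ the prediction was proved by Talagrand \cite{Talagrand}, and for a larger class of models by Bolthausen, Nakajima, Sun and Xu \cite{BNSX}. Theorem~\ref{thm:main} shows that the predicted rate is well defined on all of $(0,\alpha_c(\kappa))$.

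\subsection{Capacity results}

At $\kappa=0$, Krauth and M\'ezard \cite{KM} predicted that the storage capacity is the zero $\alpha_\star\approx0.833$ of $\mathrm{RS}_\star$. This is smaller than $\alpha_c(0)=4/\pi$, the point where \eqref{eq:system} stops being solvable. Ding and Sun \cite{DS} and Huang \cite{Huang} proved the corresponding lower and upper bounds, each under a numerical hypothesis. Shmalo \cite{Shmalo} has announced a computer-assisted verification of both hypotheses. These works rely on a numerical enclosure of the solution of \eqref{eq:system} for $\alpha$ near $\alpha_\star$.

\subsection{The earlier proof of uniqueness}

The only earlier proof of Theorem~\ref{thm:main} that we know of is Nakajima's \cite{Nakajima}. It reduces the theorem to the strict decrease of
\begin{equation}\label{eq:B}
B(q):=(1-q)\,\EE\big[E(U_q)^2\big],\qquad q\in[0,1),
\end{equation}
and computes $B'(q)=\EE[g(U_q)]$ for an explicit function $g$. The difficulty is that $g$ changes sign. Three separate estimates overcome it there:
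\begin{itemize}
\item $g$ decreases on $[0,\infty)$, by a polynomial inequality in two variables on a region cut out by moment constraints \cite[Lemmas 13 and 14]{Nakajima};
\item $g\le1/18$ on $(-\infty,0]$, by an analysis of critical points and a bound on a rational function \cite[Lemmas 15 and 16]{Nakajima};
\item $g(0)<-1/18$, by the bound $\pi>223/71$.
\end{itemize}

\subsection{What is new and what is borrowed}

Our proof needs none of these estimates. We observe that, on the whole real line,
\[
g=-\phi\,w'\quad\text{and}\quad w'>uE'w,\qquad\text{where }w:=\frac{1-E'}{\Pbar}>0.
\]
The differential inequality is used twice. It first gives $w(x)\ge w(-x)$ for $x\ge0$. It then gives $\EE[g(U_q)]<0$, because each point $x>0$ outweighs its mirror image $-x$. This argument, in Section~\ref{sec:completion}, is the new part of the paper.

From \cite{Nakajima} we keep the reduction to $B$, the treatment of $P$ and $A$ in Lemma~\ref{lem:PA}, the computation of $B'$, and the first step in the proof of Theorem~\ref{thm:energy}. The two inequalities in Lemma~\ref{lem:CS} are not new either. The first is Sampford's theorem that $E$ is convex \cite{Sampford}. Both are equivalent to Hankel determinant inequalities in \cite[(26) and (27)]{Nakajima}, where they serve as moment constraints for $u\ge0$. We prove the second in the form of the classical Cram\'er--Rao bound for a scale parameter, which leads directly to $w'>uE'w$. Everything we use is proved below.

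\section{Auxiliary results for Theorem~\ref{thm:main}}

\subsection{Roadmap of the proof}

Let $A(r):=r(1-P(r))^2$. Since $R_\kappa(q,\alpha)=\alpha B(q)/(1-q)^2$ and $B>0$, a pair $(q,r)$ solves \eqref{eq:system} exactly when
\begin{equation}\label{eq:reduced}
q=P(r)\qquad\text{and}\qquad \alpha=a(r):=\frac{A(r)}{B(P(r))}.
\end{equation}
We will show that $a$ is an increasing bijection from $[0,\infty)$ onto $[0,\alpha_c(\kappa))$. This section contains the routine ingredients, and Section~\ref{sec:monotone} shows that $B$ decreases.

\subsection{The functions $P$ and $A$}

\begin{lemma}\label{lem:PA}
Both $P$ and $A$ are continuous and strictly increasing on $[0,\infty)$, and both vanish at $0$. As $r\to\infty$, we have $P(r)\to1$ and $A(r)\to2/\pi$.
\end{lemma}

\begin{proof}
For $z\ne0$, the quantity $\tanh^2(\sqrt r\,z)$ increases strictly from $0$ to $1$ as $r$ runs over $[0,\infty)$. For $r>0$, the substitution $y=\sqrt r\,z$ gives
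\[
\sqrt{A(r)}=\sqrt r\,\EE\big[\sech^2(\sqrt r\,Z)\big]=\int_{\mathbb R}\sech^2(y)\,\phi(y/\sqrt r)\dd y,
\]
and for $y\neq0$ the factor $\phi(y/\sqrt r)$ increases strictly from $0$ to $(2\pi)^{-1/2}$. All the claims follow by dominated convergence, since $\int_{\mathbb R}\sech^2(y)\dd y=2$.
\end{proof}

\subsection{The truncated Gaussian and the function $B$}

For $u\in\mathbb R$, let $Y$ have density $\phi(u+y)/\Pbar(u)$ on $y>0$, and write $\langle\cdot\rangle$ for expectation over $Y$. Denote its mean and variance by
\[
d=d(u):=\langle Y\rangle>0,\qquad v=v(u):=\langle Y^2\rangle-d^2>0.
\]
We usually omit the argument $u$. For any polynomial $f$, integration by parts gives
\begin{equation}\label{eq:ibp}
\big\langle (Y+u)f(Y)\big\rangle=E(u)f(0)+\big\langle f'(Y)\big\rangle .
\end{equation}
Taking $f(y)=1$ and $f(y)=y$, we get
\begin{equation}\label{eq:moments}
d=E-u,\qquad \langle Y^2\rangle=1-ud,\qquad v=1-ud-d^2=1-Ed.
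\end{equation}
Differentiating $E=\phi/\Pbar$ gives $E'=E(E-u)$, and hence
\begin{equation}\label{eq:derivatives}
E'=Ed=1-v,\qquad d'=-v,\qquad E''=-v'=E(d^2-v).
\end{equation}
In particular $0<Ed<1$. For $u\le0$ we have $E^2\le Ed$, and for $u>0$ we have $0<E^2-u^2=d(E+u)<2Ed$. Therefore
\begin{equation}\label{eq:growth}
0\le E(u)^2-u_+^2\le2\qquad(u\in\mathbb R).
\end{equation}
The functions $E,d,v$ and their derivatives are polynomials in $u$ and $E$, so they grow at most polynomially. This justifies the differentiation under the expectation and the Gaussian integration by parts in Lemma~\ref{lem:derivative}.

\begin{lemma}\label{lem:B}
The function $B$ is finite and continuous on $[0,1)$, and $B(q)\to C_\kappa$ as $q\uparrow1$.
\end{lemma}

\begin{proof}
By \eqref{eq:growth},
\[
0\le(1-q)E(U_q)^2-(\kappa-\sqrt q\,Z)_+^2\le2(1-q).
\]
Thus $(1-q)E(U_q)^2$ is bounded by $(\kappa+|Z|)^2+2$ and tends to $(\kappa-Z)_+^2$ as $q\uparrow1$. It is also continuous in $q$, so dominated convergence proves the lemma.
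\end{proof}

The remaining ingredient is the following.

\begin{theorem}[Monotonicity of $B$]\label{thm:B}
If $\kappa\ge0$, then $B'(q)<0$ for all $q\in(0,1)$.
\end{theorem}

\section{Monotonicity of $B$}\label{sec:monotone}

\subsection{Two Cauchy--Schwarz inequalities}

\begin{lemma}\label{lem:CS}
For all $u\in\mathbb R$,
\[
v\le d^2<(2-ud)\,v.
\]
\end{lemma}

\begin{proof}
Let $T:=Y(Y+u)$. Apply \eqref{eq:ibp} with $f(y)=y$, $y^2$ and $y^3+uy^2$, and use $\langle Y^2\rangle=1-ud$:
\[
\langle T\rangle=1,\qquad \langle TY\rangle=2d,\qquad \langle T^2\rangle=3\langle Y^2\rangle+2ud=3-ud.
\]
Hence $\operatorname{Cov}(T,Y)=d$ and $\operatorname{Var}(T)=2-ud$. The upper bound on $d^2$ is the Cauchy--Schwarz inequality for this covariance. It is strict because $T$ is not an affine function of $Y$.

For the lower bound, $\langle TY\rangle=2d$ says that $\langle Y^3\rangle=2d-u\langle Y^2\rangle$. As $Y>0$, Cauchy--Schwarz gives
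\[
0\le\langle Y\rangle\langle Y^3\rangle-\langle Y^2\rangle^2
=2d^2-\langle Y^2\rangle\big(ud+\langle Y^2\rangle\big)
=2d^2-\langle Y^2\rangle=d^2-v.\qedhere
\]
\end{proof}

\subsection{The derivative of $B$}

Define $w:=v/\Pbar>0$. From \eqref{eq:derivatives} and $\Pbar'=-E\,\Pbar$ we obtain
\begin{equation}\label{eq:w}
w'=\frac{v'+Ev}{\Pbar}=\frac{E\,(2v-d^2)}{\Pbar}.
\end{equation}

\begin{lemma}\label{lem:derivative}
For $q\in(0,1)$, we have $B'(q)=-\EE\big[\phi(U_q)\,w'(U_q)\big]$.
\end{lemma}

\begin{proof}
Write $h=E^2$, so that $B(q)=(1-q)\EE[h(U_q)]$. We have
\[
\partial_qU_q=\frac{U_q}{2(1-q)}-\frac{Z}{2\sqrt{q(1-q)}},
\qquad
\EE\big[Zh'(U_q)\big]=-\sqrt{\frac q{1-q}}\;\EE\big[h''(U_q)\big],
\]
the second identity by Gaussian integration by parts. Consequently
\[
B'(q)=\EE\big[\tfrac12h''(U_q)+\tfrac12U_qh'(U_q)-h(U_q)\big].
\]
By \eqref{eq:derivatives}, $h'=2E^2d$ and $h''=2E^2(2d^2-v)$. Using \eqref{eq:moments} and then \eqref{eq:w},
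\[
\tfrac12h''+\tfrac12uh'-h=E^2(2d^2-v+ud-1)=E^2(d^2-2v)=-\phi\,w'.\qedhere
\]
\end{proof}

\subsection{Completion of the proof by reflection}\label{sec:completion}

Call a positive continuous function $f$ on $\mathbb R$ \emph{right-heavy} if $f(x)\ge f(-x)$ for all $x\ge0$. A product of right-heavy functions is right-heavy. If $f$ is right-heavy and $0\le x\le\infty$, then
\begin{equation}\label{eq:reflection}
\int_{-x}^{x}u f(u)\dd u=\int_0^x u\,\big(f(u)-f(-u)\big)\dd u\ge0,
\end{equation}
provided the first integral converges absolutely.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The lower bound in Lemma~\ref{lem:CS} gives $E''\ge0$ by \eqref{eq:derivatives}. So $E'$ is positive and nondecreasing, hence right-heavy. The upper bound reads $2v-d^2>udv$, which by \eqref{eq:w} and $E'=Ed$ means
\begin{equation}\label{eq:key}
w'(u)>u\,E'(u)\,w(u)\qquad(u\in\mathbb R).
\end{equation}
Divide by $w$ and integrate. For $x\ge0$, \eqref{eq:reflection} yields
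\[
\log w(x)-\log w(-x)\ge\int_{-x}^xu\,E'(u)\dd u\ge0,
\]
so $w$ is right-heavy too.

Fix $q\in(0,1)$ and let $p$ be the density of $U_q$. It is a Gaussian density with mean $\kappa/\sqrt{1-q}\ge0$, so it is right-heavy. Since $\phi$ is even, the product $E'w\phi p$ is right-heavy. Lemma~\ref{lem:derivative}, \eqref{eq:key} and \eqref{eq:reflection} now give
\[
-B'(q)=\int_{\mathbb R}w'\phi\,p\dd u>\int_{\mathbb R}u\,E'w\,\phi\,p\dd u\ge0.
\]
Both integrals converge absolutely, because $\phi w'=E^2(2v-d^2)$ and $E'w\phi=E^2dv$ grow at most polynomially.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:limit} and \ref{thm:energy}}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:limit}]
By Lemmas~\ref{lem:PA} and \ref{lem:B} and Theorem~\ref{thm:B}, the function $a(r)=A(r)/B(P(r))$ is continuous and strictly increasing on $[0,\infty)$, with
\[
a(0)=0,\qquad \lim_{r\to\infty}a(r)=\frac{2/\pi}{C_\kappa}=\alpha_c(\kappa).
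\]
It is therefore an increasing bijection from $[0,\infty)$ onto $[0,\alpha_c(\kappa))$. By \eqref{eq:reduced}, the system \eqref{eq:system} has no solution for $\alpha\ge\alpha_c(\kappa)$. For $0<\alpha<\alpha_c(\kappa)$ its only solution is $r_\alpha=a^{-1}(\alpha)$, $q_\alpha=P(r_\alpha)$. As $\alpha\uparrow\alpha_c(\kappa)$, we have $a^{-1}(\alpha)\to\infty$, and hence $q_\alpha\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Write $(q,r)=(q_\alpha,r_\alpha)$. Convexity of $\log\cosh$ gives $\log\cosh x\le x\tanh x$. By Gaussian integration by parts and \eqref{eq:system},
\[
\EE\big[\log\cosh(\sqrt r\,Z)\big]\le r\,\EE\big[\sech^2(\sqrt r\,Z)\big]=r(1-q)=\alpha\,\EE\big[E(U_q)^2\big].
\]
It follows that
\[
\mathrm{RS}_\star(\alpha,\kappa)\le\log2+\alpha\,\EE\big[L(U_q)\big],
\qquad L:=\tfrac12E^2+\log\Pbar .
\]
We have $L'=EE'-E=-Ev<0$ and $L(u)\to0$ as $u\to-\infty$, so $L\le0$. For $u>0$, \eqref{eq:growth} gives
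\[
L(u)=\tfrac12\big(E(u)^2-u^2\big)-\log\big(\sqrt{2\pi}\,E(u)\big)\le1-\log u.
\]
Now let $\alpha\uparrow\alpha_c(\kappa)$. By Theorem~\ref{thm:limit}, $q\to1$. On the event $\{Z<\kappa\}$, which has positive probability, $U_q\to+\infty$ and so $L(U_q)\to-\infty$. Fatou's lemma applied to $-L(U_q)\ge0$ gives $\EE[L(U_q)]\to-\infty$. Since $\alpha\to\alpha_c(\kappa)>0$, the theorem follows.
\end{proof}

\end{document}
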